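# The Exact Score Matching Gap for One-Sided Lipschitz Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dupuis et al. (2026) showed that regularity of the score network allows one to reweight the score matching loss in the evidence lower bound (ELBO) of a diffusion model. We determine how far this can go. For one-sided Lipschitz networks, we prove that the ELBO remains valid when the curve of losses across noise levels is replaced by a weighted isotonic regression of it. One-dimensional examples attain this bound in the limit: for large losses under any Lipschitz constant, and for losses of every size when the constant is at least 2. This identifies all valid time weightings, and shows that no horizon-free weighting decays once the constant reaches 1. We then turn to the reverse KL and Wasserstein bounds for log-Sobolev data. From tensor PCA we build such data for which an error confined to an arbitrarily short interval of low noise levels nearly saturates both Girsanov's and Talagrand's inequalities. This is impossible for log-concave data.

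## 1. Introduction

A diffusion model transports a data distribution $\mu$ towards the standard Gaussian $\gamma^d$ along an Ornstein–Uhlenbeck process $X_t\sim\mu_t$. It samples by reversing this process from a horizon $T$, with a network $s^\theta$ in place of the score $s$. Let $\mu^\theta$ be the output law, and let $\ell(t)^2:=\mathbb E|s(t,X_t)-s^\theta(t,X_t)|^2$. The ELBO of Song et al. (2021) reads

$$\mathrm{KL}(\mu|\mu^\theta)\le\mathcal L:=\frac14\int_0^T\ell(t)^2\,dt+\mathrm{KL}(\mu_T|\gamma^d).\tag{1}$$

**Reweighting the loss.** Dupuis et al. (2026) call the slack in (1) the *score matching gap*. They show that it can nearly vanish for unconstrained networks. For networks with one-sided Lipschitz constant $M_t$, they replace the factor $1/4$ by a decreasing weight $\lambda_T(t)/2$. They obtain similar reverse KL and Wasserstein bounds when $\mu$ satisfies a logarithmic Sobolev inequality (LSI). They give no lower bounds under these assumptions, and suggest that better LSI estimates could improve the decay. We therefore ask:

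> *Given the loss at each noise level and the regularity of the network, what is the best possible bound?*

**Related bounds.** Khelifa et al. (2026) keep only the gradient component of the error in (1). That requires more information than $\ell$, and all our examples have gradient errors. Giapitzakis et al. (2026) prove nearly matching total variation bounds under a Poincaré inequality, assuming one error level common to all times. We study the dependence on the whole curve $\ell$, with exact constants.

**Contributions.** In Section 3 we prove that

$$\mathcal L-\mathrm{KL}(\mu|\mu^\theta)\ \ge\ \tfrac14\,\mathrm{dist}(\ell,\mathcal C)^2,$$

where $\mathcal C$ is the cone of curves whose logarithmic growth rate is at most $M_t-1$. We show that this inequality is sharp and deduce the set of all valid weights. In Section 4 we show that, under an LSI, the ELBO weight is nearly necessary at every individual low noise level. Table 1 summarizes the results.

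| Setting | Dupuis et al. | Limit proved here |
|---|---|---|
| Forward KL, any $M_t$ | weight $\lambda_T/2$ | sharp bound $\mathcal L-\frac14\mathrm{dist}(\ell,\mathcal C)^2$ |
| Forward KL, $M_t\equiv M<1$ | decay rate $1-M$ | exactly the rates below $2(1-M)$ |
| Forward KL, $M_t\ge1$ | decay depends on $T$ | no horizon-free decay |
| Reverse KL, LSI | weight about $1/2$ at low noise | weight at least $(1-o(1))/4$, pointwise |

*Table 1: How far the bounds can be improved.*

**Technical innovations.** The upper bound uses coupling by change of measure (Arnaudon et al., 2006). In discrete time this is the shifting method of Feldman et al. (2018), who allow general shifts against errors bounded uniformly in space. Altschuler and Chewi (2024) treat mean-square errors and optimize the shifts under a common bound for all steps. We identify the optimal shift for an arbitrary curve as a projection, and absorb the initialization error with Föllmer's drift (Lehec, 2013). We then turn the dual problem into diffusion models attaining the bound. The constraint there is that the true process must be the reversal of a noising process.

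The example in Section 4 adapts the threshold effect of nonlinear modulation (Wozencraft and Jacobs, 1965), using the tensor PCA threshold of Jagannath et al. (2020). Sharp transitions along the noising path are known (Ghio et al., 2024; Li and Chen, 2024). The point here is that they coexist with a prescribed LSI constant.

All proofs are in the appendix.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ structure in time, and $\mathscr W_1$ for the 1-Wasserstein distance.

## 2. Setup and Technical Background

### 2.1. Background on Diffusion Models

The forward process is $dX_t=-X_t\,dt+\sqrt2\,dB_t$ with $X_0\sim\mu$. The score is $s(t,\cdot):=2\nabla\log(d\mu_t/d\gamma^d)$. The sampler is

$$dY_u=\{-Y_u+s^\theta(T-u,Y_u)\}\,du+\sqrt2\,dB_u,\qquad Y_0\sim\gamma^d,\tag{2}$$

and $\mu^\theta:=\mathrm{Law}(Y_T)$. The process $(X_{T-u})_u$ solves (2) with $s$ in place of $s^\theta$, started from $\mu_T$ (Haussmann and Pardoux, 1986).

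Fix a continuous map $M:[0,\infty)\to\mathbb R\cup\{+\infty\}$ that is finite on $(0,\infty)$. This covers both cases of Dupuis et al., namely constants and $M_t=1+c/t$.

**Definition 2.1.** An *$M$-model* is a pair $(\mu,s^\theta)$, in any dimension, such that $\mu$ has a finite second moment, $s^\theta$ is continuous on $(0,T]\times\mathbb R^d$, $Y$ is continuous up to time $T$, $\mathcal L<\infty$, and

$$(s^\theta(t,x)-s^\theta(t,y))\cdot(x-y)\le M_t|x-y|^2\quad\text{for all }t,x,y.$$

We say that $\mu$ satisfies the $\rho$-LSI if $\mathrm{Ent}_\mu(f)\le\frac\rho2\int|\nabla f|^2/f\,d\mu$ for all smooth $f>0$.

### 2.2. Isotonic Regression

Put $\bar T:=T+\frac12$ and extend the loss curve by

$$\ell(t):=\sqrt{8\,\mathrm{KL}(\mu_T|\gamma^d)},\qquad t\in(T,\bar T].$$

Then $\mathcal L=\frac14\|\ell\|^2$. Let $\mathcal H$ be the set of nonnegative functions in $L^2(0,\bar T)$ that are constant on $(T,\bar T]$. Define

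$$G(t):=\exp\int_1^{t\wedge T}(M_v-1)\,dv,\qquad \mathcal C:=\{g\in L^2(0,\bar T):\ g\ge0,\ g/G\text{ is nonincreasing}\}.$$

The function $G$ is bounded, and $\mathcal C$ is a closed convex cone. Let $\Pi$ be the projection onto $\mathcal C$. Then $\Pi\phi/G$ is the nonincreasing least-squares fit of $\phi/G$ with weights $G^2$. On a grid it is computed by pooling adjacent violators (Barlow et al., 1972). Completing the square gives

$$\mathcal B(\phi):=\tfrac14\|\Pi\phi\|^2=\tfrac14\|\phi\|^2-\tfrac14\mathrm{dist}(\phi,\mathcal C)^2=\sup_{g\in\mathcal C}\big\{\langle g,\phi\rangle-\|g\|^2\big\}.\tag{3}$$

## 3. Exact Study of the Score Matching Gap

### 3.1. Tightening the Bound by Projection

**Theorem 3.1.** *Every $M$-model satisfies $\mathrm{KL}(\mu|\mu^\theta)\le\mathcal B(\ell)$.*

This bound never exceeds the ELBO, and it is strictly smaller whenever $\ell\notin\mathcal C$. As a check, take $s^\theta=0$ and $M=0$. De Bruijn's identity makes (1) an equality, so the theorem forces $\ell\in\mathcal C$. This recovers the exponential decay of Fisher information and, at $t=T$, the Gaussian LSI.

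**Short perturbations.** Dupuis et al. test their weights by perturbing the score on a short interval. If $\phi\ge0$ is supported in $[t_1,t_2]$, then

$$\frac{\langle G,\phi\rangle^2}{4\int_0^{t_2}G^2}\le\mathcal B(\phi)\le\frac{\langle G,\phi\rangle^2}{4\int_0^{t_1}G^2}.\tag{4}$$

For the left side, test (3) with multiples of $G\mathbf 1_{(0,t_2]}$. For the right side, note that each $g\in\mathcal C$ lies above some multiple of $G$ before $t_1$ and below it afterwards.

For $M_t=1+c/t$, a bump of height $a$ and width $h\to0$ at $t_1$ has $\mathcal B\sim(2c+1)a^2h^2/(4t_1)$. Every weight that the entropy flow of Dupuis et al. (Theorem 3.5) yields for this class is at least $\lambda_T^2/4$, and so gives order $a^2h$. The improvement factor is therefore unbounded.

### 3.2. Matching Lower Bounds

**Theorem 3.2.** *Let $\phi\in\mathcal H$ be continuous on $[0,T]$, and let $\delta>0$. There are one-dimensional $M$-models indexed by $N$, with Gaussian data and affine networks, such that $\ell/N\to\phi$ uniformly as $N\to\infty$ and*

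$$\mathrm{KL}(\mu|\mu^\theta)\ge N^2(\mathcal B(\phi)-\delta).$$

Hence $\mathcal B$ is the smallest valid bound that is continuous and homogeneous of degree two in $\ell$. These examples have large losses, so a better bound might still hold for accurate models. The next result excludes this when $M_t\ge2$. Any class containing the exact scores of all Gaussian data has $M_t\ge2$.

**Theorem 3.3.** *Suppose that $M_t\ge2$ for all $t$. Let $\phi:[0,\infty)\to[0,\infty)$ be continuous and vanish on $[S,\infty)$, and let $\delta>0$. There is $K<\infty$ with the following property. For every $T\ge S+1$ and every $\eta>0$, some sequence of one-dimensional $M$-models satisfies $\ell\to\eta\phi$ uniformly on $(0,T]$ and*

$$\mathrm{KL}(\mu_T|\gamma^1)\le\eta^2K^2e^{-2T},\qquad\liminf\mathrm{KL}(\mu|\mu^\theta)\ge\eta^2(\mathcal B(\phi)-\delta).$$

*The data are mixtures of two unit-variance Gaussians, and the networks are piecewise affine in $x$.*

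Here $\mathcal B(\phi)$ does not depend on $T\ge S$, since $g$ in (3) may be cut off at $S$. Thus, for long horizons, $\mathcal B$ is the exact worst case at every error scale. In particular, at a nonincreasing loss curve, the one-sided Lipschitz assumption with $M_t\ge2$ allows no improvement of the ELBO.

### 3.3. All Valid Time Weightings

Call a bounded $w\in\mathcal H$ *valid* if every $M$-model satisfies $\mathrm{KL}(\mu|\mu^\theta)\le\int_0^{\bar T}w\ell^2$. In this bound the coefficient of $\mathrm{KL}(\mu_T|\gamma^d)$ is $4w(\bar T)$.

**Corollary 3.4.** *The weight $w$ is valid if and only if*

$$\int_0^t\frac{G^2}{4w}\le\int_0^tG^2\qquad\text{for all }t\in(0,\bar T].\tag{5}$$

**Time decay analysis.** Normalize $\int_0^{\bar T}G^2=1$. Each formula in Theorem 3.7 of Dupuis et al. is then $\lambda_T(t)^2=\int_t^{\bar T}G^2$. Their weight is $\lambda_T/2$ on $(0,T]$ and $\lambda_T(T)/4$ afterwards.

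For $t\le T$, condition (5) becomes $1-\lambda_T(t)\le1-\lambda_T(t)^2$, and at $\bar T$ it is an equality. So their bound follows from Theorem 3.1, and their weight cannot be lowered anywhere without being raised elsewhere. The same holds for the ELBO weight $1/4$.

Now let $w$ be a *horizon-free* weight: a function on $(0,\infty)$ that is valid for every $T$ with some initialization coefficient.

- If $M_t\ge1$, then $G$ is nondecreasing and (5) forces $\limsup_{t\to\infty}w(t)\ge1/4$. This includes $M_t=1+c/t$.
- If $M_t\equiv M<1$ and $\omega:=2(1-M)$, then $w(t)=\frac C4e^{-at}$ with $a\ge0$ is valid exactly when $a<\omega$ and $C\ge\omega/(\omega-a)$. Indeed, $1/(4w)-1$ is nondecreasing, so it suffices to check (5) as $t\to\infty$.

## 4. Extending the Lower Bounds to Alternative Topologies

Assume now that $\mu$ satisfies the $\rho_0$-LSI. Set $\sigma(t):=(e^{2t}-1)/\rho_0$, the noise variance relative to the LSI constant. As in Dupuis et al., the error is now measured along the sampler:

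$$\ell_{\rm rev}(t)^2:=\mathbb E|(s-s^\theta)(t,Y_{T-t})|^2,\qquad\mathcal L_{\rm rev}:=\frac14\int_0^T\ell_{\rm rev}^2+\mathrm{KL}(\gamma^d|\mu_T).$$

Their Theorem 4.3 bounds $\mathrm{KL}(\mu^\theta|\mu)$ with the weight $\bar\lambda/2$, where $\bar\lambda=(1+\sigma)^{-1/2}$.

Consider an error confined to $[t_0-h,t_0+h]$. Talagrand's inequality (Otto and Villani, 2000), the contraction of the exact backward kernel (Chen et al., 2022) and Girsanov's bound give

$$\frac{\mathscr W_1(\mu,\mu^\theta)^2}{2\rho_0}\le\mathrm{KL}(\mu^\theta|\mu)\le\frac{\mathcal L_{\rm rev}}{1+\sigma(t_0-h)}.\tag{6}$$

For log-concave data, (6) is far from sharp. The true backward drift is then one-sided 1-Lipschitz. Lemma B.1 below, applied with the sampler as the perturbed process, together with (4) and the Cauchy–Schwarz inequality, gives

$$\mathrm{KL}(\mu^\theta|\mu)\le\mathrm{KL}(\gamma^d|\mu_T)+\frac{e^{4h}-1}{1-e^{-2(t_0-h)}}\,\mathcal L_{\rm rev}.$$

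The last coefficient vanishes with $h$. We show that no such gain exists under an LSI alone. For even $k\ge6$, let

$$\beta_k:=\min_{0<q<1}\frac{-\log(1-q)-q}{q^k},\qquad\sigma_k:=\frac1{k\beta_k},$$

and let $q_k$ be the minimizer.

**Theorem 4.1.** *Let $\rho_0,t_0>0$, and let $k\ge6$ be even with $\sigma(t_0)<\sigma_k$. For all $h\in(0,t_0)$ and $\delta>0$, there are a dimension $d$, a horizon $T$, a smooth $\rho_0$-LSI distribution $\mu$ and a Lipschitz gradient field $s^\theta$ such that:*

1. *$s^\theta(t,\cdot)=s(t,\cdot)$ whenever $|t-t_0|\ge h$;*
2. *$0<\mathcal L_{\rm rev}\le\delta$ and $\mathrm{KL}(\gamma^d|\mu_T)\le\delta\mathcal L_{\rm rev}$;*
3. *we have*

$$\mathrm{KL}(\mu^\theta|\mu)\ge(q_k-\delta)\mathcal L_{\rm rev},\qquad\frac{\mathscr W_1(\mu,\mu^\theta)^2}{2\rho_0}\ge\Big(q_k\frac{\sigma(t_0)}{\sigma_k}-\delta\Big)\mathcal L_{\rm rev}.$$

*Moreover, $1-q_k\sim\sigma_k\sim1/(k\log k)$ as $k\to\infty$.*

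Take the largest admissible $k$ and let $\sigma:=\sigma(t_0)\to0$. The KL constant is then $1-\sigma+o(\sigma)$, which matches (6) including its first-order term. The Wasserstein constant tends to 1, so both inequalities in (6) are saturated together.

**Corollary 4.2.** *Let $w:[0,\infty)\to(0,\infty)$ be continuous and $C<\infty$. Suppose that*

$$\mathrm{KL}(\mu^\theta|\mu)\le\int_0^Tw\,\ell_{\rm rev}^2+C\,\mathrm{KL}(\gamma^d|\mu_T)$$

*for all $d$ and $T$, all $\rho_0$-LSI data and all Lipschitz networks. Then $4w(t)\ge q_k$ whenever $\sigma(t)<\sigma_k$, and*

$$\int_0^\infty\frac{-(\bar\lambda^2)'}{4w}\le1.$$

Since $q_6>0.9$ and $\sigma_6>1/16$, we get $4w(t)>0.9$ whenever $e^{2t}-1\le\rho_0/16$. The weight $\bar\lambda/2$ meets the integral condition with equality, so it is minimal. That condition also excludes $w(t)=O(e^{-2t})$.

## 5. Conclusion

A one-sided Lipschitz constant guarantees a gain over the ELBO equal to a quarter of the squared distance from the loss curve to a monotone cone, and this gain is sharp. The time weightings are exactly the weighted quadratic upper bounds on the resulting functional. Under an LSI on the data alone, even very short errors at low noise can keep almost their full cost.

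**Limitations & future works.** When $M_t<2$, we prove optimality only among homogeneous bounds. Theorem 4.1 needs high dimension and does not cover noise above the LSI scale, where we do not know whether sharp transitions exist. We do not treat the dissipative bounds of Dupuis et al. or discretization.

---

Appendix A collects the cited results and a lemma on the cone. Appendices B and C contain the proofs for Sections 3 and 4.

## A. Additional technical background

### A.1. Entropy and drifts

We use two facts from Lehec (2013).

**(F1)** If $v$ is progressive, the law of $B+\int_0^\cdot v$ has relative entropy at most $\frac12\mathbb E\int|v|^2$ with respect to Wiener measure.

**(F2)** If $\mathrm{KL}(\nu|\gamma^d)<\infty$, then on some filtered space there is a progressive $v$ such that $\sqrt2B_{1/2}+\int_0^{1/2}v\sim\nu$ and $\frac14\mathbb E\int_0^{1/2}|v|^2=\mathrm{KL}(\nu|\gamma^d)$.

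### A.2. Tensor PCA

Let $k\ge6$ be even and let $U$ be uniform on $\mathbb S^{n-1}$. Let $O_\beta:=\sqrt{\beta n}\,U^{\otimes k}+W$, where $W$ has $n^k$ independent standard Gaussian entries. Jagannath et al. (2020) prove the following as $n\to\infty$. Their parameter $\lambda$ is $\sqrt\beta$.

**(T1)** If $\beta<\beta_k$, the total variation distance between the laws of $O_\beta$ and $W$ tends to 0.

**(T2)** If $\beta>\beta_k$, the maximum likelihood estimator satisfies $|\hat U\cdot U|\to\sqrt{q_*(\beta)}$ in probability. Here $q_*(\beta)$ maximizes $\beta q^k+\log(1-q)+q$ on $[0,1)$.

### A.3. Regular elements of the cone

For $\phi\ge0$, let $\bar\phi\in\mathcal H$ be obtained by replacing $\phi$ on $(T,\bar T]$ by its root mean square there. Call $g$ *regular* if it is positive and $C^1$ on $[0,T]$, equals $g(T)$ on $(T,\bar T]$, and satisfies $\kappa:=1+g'/g\le M$ on $[0,T]$. Regular functions belong to $\mathcal C$.

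**Lemma A.1.** *For $\phi\ge0$ we have $\mathcal B(\phi)\le\mathcal B(\bar\phi)$. For $\phi\in\mathcal H$, the supremum in (3) may be restricted to regular $g$.*

*Proof.* If $g\in\mathcal C$, then $\bar g\in\mathcal C$ and $\|\bar g\|=\|g\|$. Cauchy–Schwarz gives $\langle g,\phi\rangle\le\langle\bar g,\bar\phi\rangle$. This proves the first claim. It also reduces the second to showing that regular functions are dense in $\mathcal C\cap\mathcal H$.

Write $g=Gh$. By truncation we may assume that $h$ is bounded. Approximate $h$, boundedly and almost everywhere, by positive nonincreasing functions that are smooth on $[0,T]$ and constant on $[T,\bar T]$.

For such $h$, replace $g'/g=M-1+h'/h$ by its minimum with an integer $j$, keeping $g(T)$ fixed. The resulting functions are regular and decrease to $g$ as $j\to\infty$. ∎

## B. Omitted proofs of Section 3

### B.1. A coupling lemma

Let $L:(0,S]\to\mathbb R$ be measurable, locally bounded and bounded below. In this subsection, $\mathcal C$, $\Pi$ and $\mathcal B$ are defined on $L^2(0,S)$ from $G(t)=\exp(-\int_t^SL)$. Let $b:(0,S]\times\mathbb R^d\to\mathbb R^d$ be measurable, locally bounded and continuous in $x$, with

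$$(b_t(x)-b_t(y))\cdot(x-y)\le L_t|x-y|^2.$$

**Lemma B.1.** *Let $\xi$ and $Y$ be continuous on $[0,S]$, and suppose that on $[0,S)$*

$$d\xi_u=\{b_{S-u}(\xi_u)+v_u\}\,du+\sqrt2\,dB_u,\qquad dY_u=b_{S-u}(Y_u)\,du+\sqrt2\,dB'_u.$$

*Assume that $v$ is progressive and that $\phi(t):=(\mathbb E|v_{S-t}|^2)^{1/2}$ belongs to $L^2(0,S)$. Then, identifying variables with their laws,*

$$\mathrm{KL}(\xi_S|Y_S)\le\mathrm{KL}(\xi_0|Y_0)+\mathcal B(\phi).$$

*Proof.* Let $p:=\Pi\phi$. Since $\mathcal C$ is a convex cone, $\langle\phi-p,g\rangle\le0$ for all $g\in\mathcal C$. Taking $g=G\mathbf 1_{(0,t]}$ gives $\int_0^tG(p-\phi)\ge0$.

Fix $\tau\in(0,S)$ and define, on $[\tau,S]$,

$$r(t):=\frac1{G(t)}\Big(\tau G(\tau)+\int_0^tG(p-\phi)\Big)>0,\qquad\alpha:=\frac pr.$$

The function $\alpha$ is bounded, and $-r'=(L-\alpha)r+\phi$. Write $t=S-u$. On $[0,S-\tau]$, solve

$$d\zeta_u=\{b_t(\zeta_u)+\alpha(t)(\xi_u-\zeta_u)\}\,du+\sqrt2\,dB_u,\qquad\zeta_0=\xi_0.$$

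After subtracting $\sqrt2B$, this is an ordinary differential equation whose field is continuous and one-sided Lipschitz in space. It has a unique global solution for each path, and this solution is adapted. For the same reason, $Y=\Psi(Y_0,B')$ on $[0,S-\tau]$ for a measurable solution map $\Psi$.

The difference $D:=\xi-\zeta$ is absolutely continuous and starts at 0. Almost everywhere,

$$\tfrac d{du}|D_u|\le(L_t-\alpha(t))|D_u|+|v_u|.$$

Grönwall's and Minkowski's inequalities give $(\mathbb E|D_u|^2)^{1/2}\le r(t)$.

We have $\zeta=\Psi(\xi_0,B+2^{-1/2}\int_0^\cdot\alpha D)$. Apply (F1) conditionally on $\xi_0$, then the chain rule and data processing:

$$\mathrm{KL}(\zeta_{S-\tau}|Y_{S-\tau})\le\mathrm{KL}(\xi_0|Y_0)+\frac14\int_\tau^S\alpha^2r^2\le\mathrm{KL}(\xi_0|Y_0)+\frac14\|p\|^2.$$

Since $L$ is bounded below, $G\le CG(\tau)$ on $(0,\tau]$ with $C$ independent of $\tau$. Hence $r(\tau)\le\tau+C\int_0^\tau p\to0$ as $\tau\to0$. So $\zeta_{S-\tau}\to\xi_S$ and $Y_{S-\tau}\to Y_S$ in law. Joint lower semicontinuity of KL finishes the proof. ∎

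### B.2. Proof of Theorem 3.1

Take $S=\bar T$. For $t\le T$, set $b_t(x)=s^\theta(t,x)-x$ and $L_t=M_t-1$. For $t>T$, set $b_t=0$ and $L_t=0$. Started at 0, the unperturbed process has law $\gamma^d$ at time $1/2$ and law $\mu^\theta$ at time $\bar T$.

Let $\xi$ follow (F2) with $\nu=\mu_T$ until time $1/2$, and the true backward process afterwards. Then $\xi_0=0$, $\xi_{\bar T}\sim\mu$ and $\bar\phi=\ell$. Lemmas B.1 and A.1 give $\mathrm{KL}(\mu|\mu^\theta)\le\mathcal B(\phi)\le\mathcal B(\ell)$. ∎

### B.3. Proof of Theorem 3.2

By Lemma A.1, choose a regular $g$ with $\langle g,\phi\rangle-\|g\|^2\ge\mathcal B(\phi)-\delta$. Let $m_t:=\frac N2\phi(\bar T)e^{T-t}$ and $\mu:=\mathrm N(m_0,1)$, so that $s(t,x)=2m_t$. Set

$$s^\theta(t,x):=2m_t-N\phi(t)+\kappa(t)(x-m_t).$$

This is an $M$-model because $\kappa\le M$. We have $\ell^2=N^2\phi^2+\kappa^2$ on $(0,T]$ and $\ell=N\phi$ on $(T,\bar T]$. Hence $\ell/N\to\phi$ uniformly.

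With $t=T-u$, the process $Z_u:=Y_u-m_t$ has drift $(\kappa-1)Z-N\phi$. Since $g'=(\kappa-1)g$,

$$d\big(g(t)Z_u\big)=-Ng(t)\phi(t)\,du+\sqrt2\,g(t)\,dB_u,\qquad Z_0\sim\mathrm N(-m_T,1).$$

Therefore $g(0)Z_T\sim\mathrm N(-N\langle g,\phi\rangle,\,2\|g\|^2)$. Keeping only the mean term of the Gaussian KL formula,

$$\mathrm{KL}(\mu|\mu^\theta)\ge\frac{N^2\langle g,\phi\rangle^2}{4\|g\|^2}\ge N^2\big(\langle g,\phi\rangle-\|g\|^2\big).\qquad∎$$

### B.4. Proof of Theorem 3.3

We place the previous example on a distant mode of mass $\eta^2/N^2$.

**Construction.** Lemma A.1 with horizon $S$ gives a regular $g$ with $\int_0^S(g\phi-g^2)>\mathcal B(\phi)-\delta/2$. Extend its restriction to $[0,S]$ to a positive $C^1$ function on $[0,\infty)$. We require that $\kappa=1+g'/g\le M$, that $\kappa=0$ on $[S+1,\infty)$, and that $\int_S^\infty g^2<\delta/2$. This is achieved by making $\kappa$ very negative just after $S$.

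Put $\psi(t):=\int_t^\infty(g\phi-g^2)$, so that $\psi(0)\ge\mathcal B(\phi)-\delta$. Let $A:=\sup|\kappa|$, and choose $D>0$ with $D\min_{[0,S+1]}g\ge\int g\phi$. Set

$$K:=e^{S+1}(1+D+AD+\sup\phi),\qquad m_t:=KNe^{-t},\qquad p:=\eta^2/N^2.$$

For large $N$, define $\mu:=(1-p)\mathrm N(0,1)+p\,\mathrm N(m_0,1)$ and

$$s^\theta(t,x):=\min\Big\{2(x-\sqrt N)_+,\ \ 2m_t-N\phi(t)+\kappa(t)\max(x-m_t,-DN)\Big\}.$$

Its slopes lie in $\{0,2,\kappa(t)\}$, so this is an $M$-model. By convexity, $\mathrm{KL}(\mu_T|\gamma^1)\le pm_T^2/2\le\eta^2K^2e^{-2T}$. From now on $N\to\infty$ with $T$ and $\eta$ fixed, and all estimates are uniform in $t\le T$.

**The loss curve.** For $x\le\sqrt N$, the second entry of the minimum is nonnegative. When $t\le S+1$ this follows from the choice of $K$, and otherwise the entry equals $2m_t$. Hence $s^\theta(t,x)=0$ for $x\le\sqrt N$.

For $|z|\le\sqrt N$, since $\phi\ge0$,

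$$s^\theta(t,m_t+z)-2m_t=\min\{2(z-\sqrt N),\,-N\phi(t)+\kappa(t)z\}=-N\phi(t)+O(\sqrt N).$$

Write $X_t=\xi m_t+\zeta$, where $\xi\sim\mathrm{Bernoulli}(p)$ and $\zeta\sim\mathrm N(0,1)$ are independent. Since $|s^\theta(t,x)|=O(N+|x|)$, the event $|\zeta|>\sqrt N$ has a negligible contribution. Therefore

$$\mathbb E|s^\theta(t,X_t)-2m_t\xi|^2=p\big(N\phi(t)+O(\sqrt N)\big)^2+o(1)\to\eta^2\phi(t)^2.$$

The true score is $s(t,X_t)=\mathbb E[2m_t\xi\mid X_t]$. Comparing it with the estimator that thresholds $X_t$ at $m_t/2$ gives

$$\mathbb E|s(t,X_t)-2m_t\xi|^2\le4m_t^2\,\mathbb P(\zeta>m_t/2)\to0.$$

Thus $\ell\to\eta\phi$ uniformly.

**The sampler rarely reaches the distant mode.** With $t=T-u$, let $Z_u:=Y_u-m_t$ and $y_u:=(-DN-Z_u)_+$. The drift of $Z$ satisfies

$$-Z+s^\theta-2m_t\le(\kappa-1)Z-N\phi+\kappa y.$$

Set $H_u:=\exp\{Ng(t)Z_u+N^2\psi(t)\}$. By Itô's formula, its drift is at most

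$$H\big[-Ng'Z+Ng\{(\kappa-1)Z-N\phi+\kappa y\}+N^2g^2+N^2(g\phi-g^2)\big]=\kappa\,Ngy\,H.$$

This vanishes when $t\ge S+1$ or $y=0$. Otherwise $H=e^{N^2(\psi-Dg)}e^{-Ngy}\le e^{-Ngy}$, so the drift is at most $A$.

Since $\psi(T)=-g(T)^2/2$, we have $\mathbb EH_0=e^{-Ng(T)m_T}\le1$. Localization and Fatou's lemma give $\mathbb EH_T\le1+A(S+1)$. For $E:=[m_0-\sqrt N,\infty)$, Markov's inequality yields

$$\mu^\theta(E)\le\exp\{-N^2\psi(0)+O(N^{3/2})\}.$$

**Conclusion.** We may assume that $\psi(0)>0$, since otherwise the claim is trivial. We have $\mu(E)\ge p(1-o(1))$. Data processing and the inequality $(1-x)\log(1-x)\ge-x$ give

$$\mathrm{KL}(\mu|\mu^\theta)\ge\mu(E)\Big(\log\frac{\mu(E)}{\mu^\theta(E)}-1\Big)\ge(1-o(1))\,pN^2\psi(0)=(1-o(1))\,\eta^2\psi(0).\qquad∎$$

### B.5. Proof of Corollary 3.4

Assume (5) and let $g\in\mathcal C$. The function $(g/G)^2$ is a positive mixture of indicators $\mathbf 1_{(0,t]}$, so $\int g^2/(4w)\le\int g^2$. Young's inequality then gives $\langle g,\ell\rangle-\|g\|^2\le\int w\ell^2$. By (3) and Theorem 3.1, $w$ is valid.

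Conversely, let $w$ be valid. Theorem 3.2 and continuity in $L^2$ give $\mathcal B(\phi)\le\int w\phi^2$ for all $\phi\in\mathcal H$. For $t\in(0,T]\cup\{\bar T\}$, take $g=G\mathbf 1_{(0,t]}$ and $\phi=g/(2(w+\delta))$. Then

$$\|g\|^2\ge\langle g,\phi\rangle-\int w\phi^2\ge\int\frac{g^2}{4(w+\delta)}.$$

Let $\delta\to0$. The remaining values of $t$ follow because both sides of (5) are affine on $[T,\bar T]$. ∎

## C. Omitted proofs of Section 4

### C.1. Technical lemmas

**Lemma C.1.** *The minimizer $q_k$ is unique, and $q_*(\beta)\ge q_k$ for $\beta>\beta_k$. As $k\to\infty$, $1-q_k\sim\sigma_k\sim1/(k\log k)$.*

*Proof.* Let $P(q):=-\log(1-q)-q$ and $R(q):=P(q)/q^k=\sum_{j\ge2}q^{j-k}/j$. The function $R$ is strictly convex in $\log q$ and diverges at both endpoints, which gives uniqueness. The function maximized in (T2) is $q^k(\beta-R(q))$. On $(0,q_k)$ it is increasing wherever it is positive, so $q_*\ge q_k$.

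Testing $q=1-1/(k\log k)$ gives $\beta_k\le(1+o(1))\log k$. Since $P(q)\ge q^2/2$, we have $q_k^{2-k}\le2\beta_k$, and so $1-q_k\le\log(2\beta_k)/(k-2)$. Hence $P(q_k)\ge(1-o(1))\log k$.

As $\beta_k=P(q_k)q_k^{-k}$, it follows that $\beta_k\sim\log k$ and $q_k^k\to1$. Finally, $R'(q_k)=0$ reads $1-q_k=\sigma_kq_k^{2-k}$. ∎

An even tensor does not determine the sign of $U$. We therefore add a weak linear observation $O':=an^{1/4}U+W'$, with $a>0$ fixed and $W'$ an independent standard Gaussian vector.

**Lemma C.2.** *Let $v_n(\beta):=\mathbb E\big|\mathbb E[U\mid O_\beta,O']\big|^2$. Then $v_n(\beta)\to0$ for $\beta<\beta_k$, and $\liminf v_n(\beta)\ge q_k$ for $\beta>\beta_k$.*

*Proof.* Let $\beta>\beta_k$. Choose the sign of the estimator in (T2) so that $\hat U\cdot O'\ge0$. Since $an^{1/4}\to\infty$, we get $\hat U\cdot U\to\sqrt{q_*}$ in probability. By Cauchy–Schwarz, $v_n\ge(\mathbb E\,\hat U\cdot U)^2\to q_*\ge q_k$.

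Now let $\beta<\beta'<\beta_k$. Using independent Gaussian noise, split $O_{\beta'}$ into conditionally independent observations $O_\beta$ and $\tilde O_{\beta'-\beta}$. Draw $U'$ from the posterior given $O_\beta$.

If the input is pure noise, the statistic $\tilde O\cdot U'^{\otimes k}$ is standard Gaussian. Otherwise it is a standard Gaussian plus $\sqrt{(\beta'-\beta)n}\,(U\cdot U')^k$. By (T1) it is tight, so $\mathbb E(U\cdot U')^k\to0$.

The formula of Guo et al. (2005) for the mutual information is $\partial_\beta I(U;O_\beta)=\frac n2\big(1-\mathbb E(U\cdot U')^k\big)$. It gives $I(U;O_{\beta'})=n\beta'/2-o(n)$. Since $I(U;O')\le a^2\sqrt n/2$, we also have

$$I(U;O_{\beta'}\mid O')\ge I(U;O_{\beta'})-I(U;O')=n\beta'/2-o(n).$$

Let $U''$ be a posterior draw given $(O_\beta,O')$. The same formula, conditionally on $O'$, yields $\int_0^{\beta'}\mathbb E(U\cdot U'')^k\,d\beta\to0$. The integrand is nonnegative and nondecreasing in $\beta$, so it tends to 0 at each $\beta<\beta'$. As $k$ is even, $v_n(\beta)=\mathbb E\,U\cdot U''\to0$. ∎

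### C.2. Proof of Theorem 4.1

**The data.** Let $r^2:=n\beta_k(e^{2t_0}-1)$ and $d:=n^k+n$. Define

$$\Phi(x):=(r\,x^{\otimes k},\,n^{1/4}x)\quad(x\in\mathbb S^{n-1}),\qquad X_0:=\Phi(U)+d^{-1}Z,$$

with $Z\sim\gamma^d$ independent of $U$. Let $\mu:=\mathrm{Law}(X_0)$, and put

$$\rho_*:=kr^2/n=\rho_0\,\sigma(t_0)/\sigma_k<\rho_0.$$

The sphere satisfies the $\frac1{n-2}$-LSI by the Bakry–Émery criterion (Bakry et al., 2014). The differential of $\Phi$ has squared operator norm $kr^2+\sqrt n$, and LSI constants add under convolution. So $\mu$ has LSI constant at most

$$\frac{kr^2+\sqrt n}{n-2}+d^{-2}\to\rho_*,$$

which is below $\rho_0$ for large $n$. Its scores are Lipschitz, because it is a Gaussian convolution of a compactly supported law.

**A test function.** On the image of $\Phi$, let $f(\Phi(x))$ be $\sqrt n\,x_1$ clipped to $[-n^{1/8},n^{1/8}]$. Consider two points $x,x'$ and let $c=x\cdot x'$.

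If $c\ge1-n^{-1/2}$, the squared difference quotient of $f$ is at most

$$\frac{2n(1-c)}{2r^2(1-c^k)}\le\frac1{\rho_*c^{k-1}}=\frac{1+o(1)}{\rho_*}.$$

Otherwise $|\Phi(x)-\Phi(x')|^2$ is at least a constant times $\sqrt n$. This comes from the first component when $c\ge0$ and from the second when $c<0$. The squared quotient is then $O(n^{-1/4})$.

Extend $f$ to a bounded function on $\mathbb R^d$ with the same Lipschitz constant. Since $\mathbb E(\sqrt nU_1)^4\le3$ and $\mathbb E|d^{-1}Z|^2\to0$, we have $f(X_0)-\sqrt nU_1\to0$ in $L^2$. Hence

$$\mathrm{Lip}(f)^2\le\frac{1+o(1)}{\rho_*},\qquad\mathrm{Var}_\mu f\to1.\tag{7}$$

Let $F_t(x):=\mathbb E[f(X_0)\mid X_t=x]$ and $V(t):=\mathrm{Var}\,F_t(X_t)$. By symmetry of the coordinates of $U$,

$$V(t)=\mathbb E\big|\mathbb E[U\mid X_t]\big|^2+o(1).$$

Now $e^tX_t$ is $\Phi(U)$ plus Gaussian noise of variance $e^{2t}-1+d^{-2}$. After rescaling, it is a pair $(O_\beta,O')$ whose parameters converge to

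$$\beta=\beta_k\,\frac{e^{2t_0}-1}{e^{2t}-1},\qquad a=(e^{2t}-1)^{-1/2}.$$

Lemma C.2 and monotonicity of $v_n$ in $(\beta,a)$ show that $J:=V(t_0-h/2)-V(t_0+h/2)$ satisfies

$$\liminf_{n\to\infty}J\ge q_k.\tag{8}$$

**The perturbation.** Fix a large $n$. Given $X_t$, the vector $X_0$ is a Gaussian of fixed covariance plus a bounded vector. The derivatives $\nabla F_t$ and $\nabla^2F_t$ are multiples of conditional cumulants of $(f(X_0),X_0)$. They are therefore bounded in $x$, locally uniformly in $t>0$.

Along the true backward process, $F_t$ is a martingale. This gives the standard identities, also used by Giapitzakis et al. (2026),

$$\partial_tF_t=\Delta F_t+(s-x)\cdot\nabla F_t,\qquad-V'(t)=2\,\mathbb E|\nabla F_t(X_t)|^2.$$

Let $\chi$ be continuous, with values in $[0,1]$, equal to 1 for $|t-t_0|\le h/2$ and to 0 for $|t-t_0|\ge h$. Set

$$s^\theta:=s+\epsilon\,\chi(t)\nabla F_t,\qquad\Gamma_j:=\int\chi(t)^j\,\mathbb E|\nabla F_t(X_t)|^2\,dt.$$

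Then $\Gamma_1\ge\Gamma_2\ge J/2>0$. Choose $T>t_0+h$ so large that $\mathrm{KL}(\gamma^d|\mu_T)\le\epsilon^3$, and let $\epsilon\to0$.

We have $\mathcal L_{\rm rev}=O(\epsilon^2)$. By Girsanov's bound and Pinsker's inequality, the laws of $Y_{T-t}$ and $X_t$ are within $O(\epsilon)$ in total variation. Hence

$$\mathcal L_{\rm rev}=\tfrac14\epsilon^2\Gamma_2+o(\epsilon^2).$$

Pinsker's inequality also gives $\mathbb EF_T(Y_0)=\mu(f)+O(\epsilon^{3/2})$. Itô's formula for $F_{T-u}(Y_u)$ then yields

$$m:=\mu^\theta(f)-\mu(f)=\epsilon\int\chi(t)\,\mathbb E|\nabla F_t(Y_{T-t})|^2\,dt+o(\epsilon)=\epsilon\Gamma_1+o(\epsilon).$$

Thus $m^2/\mathcal L_{\rm rev}\to4\Gamma_1^2/\Gamma_2\ge2J$.

Apply the Donsker–Varadhan formula to $mf/\mathrm{Var}_\mu f$, and Kantorovich duality to $f$:

$$\mathrm{KL}(\mu^\theta|\mu)\ge\frac{m^2}{2\,\mathrm{Var}_\mu f}-O(\epsilon^3),\qquad\mathscr W_1(\mu,\mu^\theta)^2\ge\frac{m^2}{\mathrm{Lip}(f)^2}.$$

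By (7) and (8), all three claims hold when $n$ is large and then $\epsilon$ is small. The asymptotics in $k$ are Lemma C.1. ∎

### C.3. Proof of Corollary 4.2

For the first claim, apply the assumed bound to the examples of Theorem 4.1. This gives

$$q_k-\delta\le4\max_{|t-t_0|\le h}w(t)+C\delta.$$

Let $h,\delta\to0$.

For the second, take $\mu=\mathrm N(0,\rho_0)$. Then $\mathbb E[X_0\mid X_t]=c_tX_t$, where

$$c_t=\frac{\rho_0e^t}{\rho_0+e^{2t}-1},\qquad 2c_t^2=-\rho_0(\bar\lambda^2)'(t).$$

Let $s^\theta:=s+Nc_t/w(t)$ and $Q:=\int_0^Tc_t^2/w(t)\,dt$. The output is Gaussian with mean $NQ$, so the assumed bound implies

$$\frac{N^2Q^2}{2\rho_0}\le N^2Q+O(1).$$

Letting $N\to\infty$ gives $Q\le2\rho_0$. Letting $T\to\infty$ finishes the proof. ∎
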